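# How Much Data Can Control Frequency Replace? An Exact Worst-Case Law for Sampled Feedback under Norm-Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simulations by Römer, Brunke, Zhou and Schoellig indicate that a controller designed from a learned model needs less training data when it runs faster. We ask how large this saving can be. We study linear models with full-block norm-bounded uncertainty, whose radius is proportional to $N^{-1/2}$ for $N$ data points, and require robust stability in the small-gain sense under aperiodic state sampling. If the input may vary between samples, the data needed at frequency $f$ exceed the data needed under continuous feedback by at most the factor
$$\cosh^2\mu(e^{-h/f}).$$
Here, $h$ is an entropy of the uncertain open loop, and $\mu$ is the Grötzsch modulus, a ratio of elliptic integrals. The bound holds in every dimension and needs only memoryless linear controllers. Over models of unrestricted order, it cannot be improved for any value of $h/f$. For example, once $f\ge 33.8\,h$, no further increase in frequency can halve the data, whereas at $f=33.7\,h$ it can for some model. If the input must be held constant between samples, no bound in terms of $h/f$ exists, even for four states.

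## I. Introduction

A designer facing an uncertain model can collect more data or close the loop more often. Römer et al. [1] put both options into one framework. They learn a continuous-time model with Gaussian processes (GPs), enclose its linearization in a norm-bounded set, and compute a minimum control frequency (MCF) by semidefinite programming. In their quadrotor study, a moderately faster controller makes up for a large loss of data. This raises a question that no single example can settle: *over all plants, how much data can the control frequency replace?*

Existing results mostly concern one plant at a time. Admissible sampling intervals can be certified by matrix inequalities, from data [2] or from a model [3]. When the input may vary between samples, Başar [4] and Mirkin [5] give exact Riccati tests for a prescribed $\mathcal H^\infty$ level. Oishi [6] characterizes when the best sampled-data performance tends to the continuous-time optimum. These works are the closest to ours, but they do not bound the loss uniformly over plants. Classical limitations point in the opposite direction. An unstable pole $p>0$ and a delay $T$ force a complementary sensitivity peak of at least $e^{pT}$ [7], and unstable poles limit the delay margin [8]. Such results say how much must be lost. To our knowledge, the largest possible loss has not been determined.

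We determine it for norm-bounded uncertainty and the small-gain criterion. The contributions are:

- For controllers that may shape the input between samples, we bound the exchange rate between data and frequency by an explicit function of one number, the open-loop entropy per sample (Theorem 1). We show that this function is the exact supremum over models of all orders, even against nonlinear controllers with memory (Theorem 2).
- When the nominal model is only weakly unstable, we show that the worst-case exponent grows with the square root of the entropy per sample, and we find its constant (Theorem 3).
- For the zero-order hold (ZOH) used in [1], we show that the exchange rate is unbounded at every entropy and frequency (Theorem 4).

The value of frequent measurements thus has a universal limit. Any saving beyond that limit is due to the hold.

Our use of conformal maps follows an idea from gain-margin optimization [9], and our extremal models use approximation by quotients of inner functions, as in [10].

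**Notation**: We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of a signal in $L_2[0,\infty)$ or the spectral norm of a matrix. A hat denotes the Laplace transform. The Hardy spaces of the open right half-plane $\mathbb C_+$ are $\mathcal H^2$ and $\mathcal H^\infty$. On the imaginary axis, $\langle p,q\rangle=\frac1{2\pi}\int p\bar q\,d\omega$. A function $p$ is *real* if $p(\bar s)=\overline{p(s)}$. We set $x^+=\max(x,0)$ and $\operatorname{sgn}\zeta=\zeta/|\zeta|$.

## II. Problem Statement

A *model* $\mathcal M$ consists of real matrices $(A,B,H,E,F)$ and describes the system
$$\dot x=Ax+Bu+Hw,\qquad z=(Ex,Fu),\tag{1}$$
with $x\in\mathbb R^n$. Uncertainty of radius $\delta$ enters as $w=\delta\Delta z$, where $\|\Delta\|\le1$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $H$ has full row rank, and $E$ and $F$ have full column rank.

The reparameterized GP model of [1] has this form, and the rank conditions hold when the posterior variances are positive. Conversely, only $HH^{\mathsf T}$, $E^{\mathsf T}E$ and $F^{\mathsf T}F$ matter below. A change of coordinates makes the first a prescribed multiple of the identity and the other two diagonal. Hence every model satisfying Assumption 1 is equivalent to one of the form used in [1].

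Sampling instants satisfy $0=t_0<t_1<\cdots$, $t_k\to\infty$ and $t_{k+1}-t_k\le T=1/f$. A *controller* chooses a locally square-integrable input whose value at $t\in[t_k,t_{k+1})$ depends only on $t$ and $(t_j,x(t_j))_{j\le k}$. It may be nonlinear. It is a *ZOH controller* if the input is constant on each such interval.

**Definition 1.** Let $\gamma(T)$ be the infimum of all $\gamma$ for which one controller achieves $\|z\|\le\gamma\|w\|$ from $x(0)=0$, for all $w\in L_2$ and all admissible sampling instants. Define $\gamma_{\rm zoh}(T)$ in the same way for ZOH controllers. Let $\gamma_0>0$ be the infimum of the closed-loop gain over stabilizing continuous feedback laws $u=Kx$.

No causal controller does better than $\gamma_0$ [11]. Both $\gamma(T)$ and $\gamma_{\rm zoh}(T)$ tend to $\gamma_0$ as $T\to0$, since the sampling error $x(t)-x(t_k)$ has norm at most $T\|\dot x\|$.

We say that the radius $\delta$ is *tolerated* if the small-gain condition $\delta\gamma(T)<1$ holds. To express radii in units of data, we adopt the usual parametric scaling.

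**Assumption 2.** With $N$ data points, the radius is $\delta=N^{-1/2}$. The matrices in (1) do not depend on $N$.

**Definition 2.** The data requirements are
$$N(f)=\gamma(1/f)^2,\qquad N_{\rm zoh}(f)=\gamma_{\rm zoh}(1/f)^2,\qquad N_\infty=\gamma_0^2.$$
The MCF with $N$ data points is $f_{\min}(N)=\inf\{f:N(f)<N\}$.

The *exchange rate* $N(f)/N_\infty$ is the total factor of data that can be saved by raising the frequency above $f$. We seek its largest possible value. Assumption 2 serves only this interpretation, as all proofs concern the ratio $\gamma(T)/\gamma_0$.

## III. Background

### A. Control from Sampled States

Under Assumption 1, put $R=F^{\mathsf T}F$. For each $\gamma>\gamma_0$, the equation
$$A^{\mathsf T}P+PA+E^{\mathsf T}E-PBR^{-1}B^{\mathsf T}P+\gamma^{-2}PHH^{\mathsf T}P=0$$
has a solution $P\succ0$ for which $A_*=A+BK+HL$ is Hurwitz, where $K=-R^{-1}B^{\mathsf T}P$ and $L=\gamma^{-2}H^{\mathsf T}P$ [12]. Completing squares along (1) gives
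$$\tfrac{d}{dt}x^{\mathsf T}Px+|z|^2-\gamma^2|w|^2=|F(u-Kx)|^2-\gamma^2|w-Lx|^2.\tag{2}$$

Define the gain of an input that knows all of $w$ but must wait until time $T$:
$$\beta(T)=\sup_{\|w\|=1}\ \inf\{\|z\|:\ x(0)=0,\ u=0\text{ on }[0,T)\}.$$
The next lemma is essentially known [4], [5]. We prove the form that we need.

**Lemma 1.** Under Assumption 1, $\beta(T)\le\gamma(T)\le\max\{\beta(T),\gamma_0\}$. Every $\gamma$ above this maximum is achieved by
$$u(t)=Ke^{A_*(t-t_k)}x(t_k),\qquad t\in[t_k,t_{k+1}).\tag{3}$$

*Proof.* Take $t_k=kT$ and a controller with finite gain. Its input on $[0,T)$ does not depend on $w$, and it vanishes for $w=0$. This proves the first inequality.

Let $\gamma>\max\{\beta(T),\gamma_0\}$, $\tau\le T$ and $v\in L_2[0,\tau]$. Let $\dot e=Ae+Hv$ with $e(0)=0$. We claim that
$$\int_0^\tau\big(|FKe|^2-\gamma^2|v-Le|^2\big)dt\le0.\tag{4}$$
For $t\ge\tau$, set $x_*=e^{A_*(t-\tau)}e(\tau)$ and $z_*=(Ex_*,FKx_*)$. Let $w=v$ before $\tau$ and $w=Lx_*$ afterwards. Some input vanishing on $[0,T)$ achieves $\|z\|\le\gamma\|w\|$. Its state is in $L_2$, has a derivative in $L_2$, and therefore tends to zero.

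Since $A_*^{\mathsf T}P+PA=-E^{\mathsf T}E$, we have for $t\ge\tau$
$$\tfrac d{dt}\,x_*^{\mathsf T}P(x-x_*)=-z_*^{\mathsf T}(z-z_*).$$
Thus $z_*$ and $z-z_*$ are orthogonal on $[\tau,\infty)$, and (2) gives
$$\int_\tau^\infty(|z|^2-\gamma^2|w|^2)\,dt\ge\int_\tau^\infty(|z_*|^2-\gamma^2|w|^2)\,dt=e(\tau)^{\mathsf T}Pe(\tau).$$
It follows that $e(\tau)^{\mathsf T}Pe(\tau)+\int_0^\tau(|Ee|^2-\gamma^2|v|^2)\,dt\le0$. By (2) with $u=0$, this is (4).

Now apply (3). On one sampling interval, put $\bar x=e^{A_*(t-t_k)}x(t_k)$, $e=x-\bar x$ and $v=w-L\bar x$. Then $\dot e=Ae+Hv$, $e(t_k)=0$, $u-Kx=-Ke$ and $w-Lx=v-Le$. Integrating (2), using (4) and summing over intervals yields
$$x(t)^{\mathsf T}Px(t)+\int_0^t|z|^2\le x(0)^{\mathsf T}Px(0)+\gamma^2\int_0^t|w|^2.\tag{5}$$
In particular, the gain is at most $\gamma$. ∎

**Remark 1.** If $|w|\le\delta|z|$ and $\delta\gamma<1$, then (5) gives Lyapunov stability and $x,\dot x\in L_2$, hence $x\to0$. It also gives local asymptotic stability of every $C^1$ plant whose Jacobian at the equilibrium lies in the uncertainty set. Indeed, the rank conditions allow the linearization error to be absorbed into $w$ by an arbitrarily small increase of $\delta$.

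### B. The Grötzsch Modulus

Let $\mathcal K(\rho)=\int_0^{\pi/2}(1-\rho^2\sin^2t)^{-1/2}dt$ and
$$\mu(\rho)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-\rho^2})}{\mathcal K(\rho)},\qquad \Gamma(\tau)=\cosh\mu(e^{-\tau}).$$
The function $\mu$ decreases from $\infty$ to $0$ on $(0,1)$. The unit disc $\mathbb D$ slit along $[0,\rho]$ is conformally equivalent to the annulus $1<|\zeta|<e^{\mu(\rho)}$ [13]. Hence $\Gamma$ increases continuously from $1$ to $\infty$ on $(0,\infty)$.

**Lemma 2.** For $\tau>0$, there is a real conformal map $\Phi$ from $\mathbb D$ onto the ellipse
$$\Omega=\{\psi\in\mathbb C:|\psi|+|1-\psi|<\Gamma(\tau)\}$$
with $\Phi(0)=0$ and $\Phi(e^{-\tau})=1$. It extends analytically across the unit circle, with nonzero derivative there.

*Proof.* Take the Riemann map with $\Phi(0)=0$ and $\Phi'(0)>0$. It is real by symmetry, so it maps an interval $[0,\rho]$ onto $[0,1]$. The map $\zeta\mapsto(\zeta+1)^2/(4\zeta)$ takes the annulus $1<|\zeta|<e^{\mu(e^{-\tau})}$ conformally onto $\Omega\setminus[0,1]$. Conformal invariance of the modulus gives $\rho=e^{-\tau}$. The extension follows by reflection in the analytic boundary. ∎

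## IV. Methodology

We first attach an entropy to the uncertain open loop and use it to bound the exchange rate. We then construct models that approach the bound. Finally, we treat weakly unstable models and the ZOH.

### A. The Entropy of an Uncertain Model

Let $G(s)=E(sI-A)^{-1}H$, and let $\chi$ be the minimal polynomial of $A$.

**Definition 3.** The *entropy* of the model is
$$h_{\mathcal M}=\sum_{\chi(\lambda)=0}(\operatorname{Re}\lambda)^++\frac1{2\pi}\int_{\mathbb R}\log^+\frac{\|G(i\omega)\|}{\gamma_0}\,d\omega,\tag{6}$$
where roots are counted with their multiplicity in $\chi$.

The first term resembles the sum of unstable poles in data-rate theorems [14]. The second measures the band on which the uncertainty loop has gain above one at the critical radius $1/\gamma_0$. The actuators enter (6) only through this radius. The entropy is finite, and it is controlled by the growth rate of the plants in the uncertainty set.

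**Lemma 3.** Let $\alpha\ge0$ bound the real parts of the eigenvalues of $A+H\Delta E$ for all complex $\Delta$ with $\|\Delta\|\le1/\gamma_0$. Then $h_{\mathcal M}\le\alpha\deg\chi\le n\alpha$.

*Proof.* Fix $\alpha'>\alpha$. On the line $\operatorname{Re}s=\alpha'$, we have $\|G(s)\|\le\gamma_0$, since otherwise a rank-one $\Delta$ would make $s$ an eigenvalue. On this line, $|\chi(2\alpha'-s)|=|\chi(s)|$. The maximum principle for $\chi(s)G(s)/\chi(2\alpha'-s)$ on $\operatorname{Re}s\le\alpha'$ gives
$$\frac{\|G(i\omega)\|}{\gamma_0}\le\prod_{\chi(\lambda)=0}\frac{|i\omega+2\alpha'-\lambda|}{|i\omega-\lambda|}.$$
Each factor is at least one, and $\frac1{2\pi}$ times the integral of its logarithm equals $\alpha'-(\operatorname{Re}\lambda)^+$. Insert this into (6) and let $\alpha'\downarrow\alpha$. ∎

We use the entropy through a scalar filter. Disturbances that have passed through this filter require no control.

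**Lemma 4.** Let Assumption 1 hold, and let $a\ge0$ bound the real parts of the eigenvalues of $A$. There is a real $b\in\mathcal H^\infty$ with $\|b\|_\infty\le1$ such that:

1. $\|bG\|_\infty\le\gamma_0$;
2. $b(\sigma)=1-2h_{\mathcal M}/\sigma+o(1/\sigma)$ as $\sigma\to+\infty$;
3. $|b(s)|\ge\exp\big(-2h_{\mathcal M}/(\operatorname{Re}s-a)\big)$ for $\operatorname{Re}s>a$.

*Proof.* The function $\ell(\omega)=\log^+(\|G(i\omega)\|/\gamma_0)$ is even, integrable and compactly supported. Set
$$b(s)=\prod_{\chi(\lambda)=0,\ \operatorname{Re}\lambda>0}\frac{s-\lambda}{s+\bar\lambda}\ \cdot\ \exp\Big(-\frac1\pi\int\frac{\ell(\omega)}{s-i\omega}\,d\omega\Big).$$
This is a Blaschke product times a bounded outer function, and $|b|=e^{-\ell}$ almost everywhere on the axis. The Blaschke product cancels the poles of $G$ in $\mathbb C_+$. Thus the entries of $bG$ lie in the Smirnov class, and the boundary values of $bG$ have norm at most $\gamma_0$. The maximum principle for this class [15] proves 1).

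Expansion at infinity proves 2). For 3), put $\sigma=\operatorname{Re}s$. The outer factor has modulus at least $\exp(-\frac1{\pi\sigma}\int\ell)$. Each Blaschke factor has modulus at least
$$\frac{\sigma-\operatorname{Re}\lambda}{\sigma+\operatorname{Re}\lambda}\ge\exp\Big(-\frac{2\operatorname{Re}\lambda}{\sigma-a}\Big).\qquad∎$$

### B. Bounding the Exchange Rate

**Theorem 1.** Let Assumption 1 hold, and let $h,T>0$ with $h_{\mathcal M}\le h$. Then
$$\gamma(T)\le\Gamma(hT)\,\gamma_0,\qquad\text{that is,}\qquad\frac{N(f)}{N_\infty}\le\cosh^2\mu(e^{-h/f}).$$
The controller (3) achieves every gain above $\Gamma(hT)\gamma_0$.

*Proof.* The idea is to blend the continuous closed loop with the open loop, using a weight that vanishes during the first $T$ time units. Write $\Gamma=\Gamma(hT)$, and take $\Phi$ from Lemma 2 with $\tau=hT$.

Take $b$ from Lemma 4. If $d=h-h_{\mathcal M}>0$, multiply it by $(s-d)/(s+d)$. Property 1) is preserved, and now $b(\sigma)=1-2h/\sigma+o(1/\sigma)$. Therefore,
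$$\phi=h\,\frac{1+b}{1-b}$$
maps $\mathbb C_+$ into itself, with $\phi(\sigma)/\sigma\to1$. The coefficient of $\operatorname{Re}s$ in the Poisson representation of the positive harmonic function $\operatorname{Re}\phi$ is thus one. Hence $\operatorname{Re}\phi(s)\ge\operatorname{Re}s$, which is Julia's lemma [15]. Define the real function
$$\psi(s)=\Phi\big(e^{-T\phi(s)}\big).$$
The Schwarz lemma gives $|\psi(s)|\le\Gamma e^{-T\operatorname{Re}s}$, so $\psi\in e^{-sT}\mathcal H^\infty$.

Next, consider on $\mathbb C_+$ the function
$$\lambda\mapsto|\Phi(e^{-T\lambda})|+\Big|\big(1-\Phi(e^{-T\lambda})\big)\frac{\lambda+h}{\lambda-h}\Big|.$$
Its singularity at $h$ is removable because $\Phi(e^{-hT})=1$. It is bounded and subharmonic, and it equals $\Gamma$ on the imaginary axis. It is therefore at most $\Gamma$. Substituting $\lambda=\phi(s)$ and using $b=(\phi-h)/(\phi+h)$ shows that $(1-\psi)/b$ is analytic and
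$$|\psi|+\Big|\frac{1-\psi}{b}\Big|\le\Gamma\quad\text{on }\mathbb C_+.\tag{7}$$

Fix $\gamma_1>\gamma_0$ and a stabilizing $K_1$ with closed-loop gain at most $\gamma_1$. Put $X_1=(sI-A-BK_1)^{-1}H$ and $G_1=(EX_1,FK_1X_1)$. Given $w\in L_2$, choose $\hat u=\psi K_1X_1\hat w$. This input vanishes on $[0,T)$, and
$$\hat x=\psi X_1\hat w+(1-\psi)(sI-A)^{-1}H\hat w.$$
Consequently,
$$\hat z=\Big(\psi\,G_1+\frac{1-\psi}{b}\begin{bmatrix}bG\\0\end{bmatrix}\Big)\hat w.$$
By (7), $\|z\|\le\Gamma\gamma_1\|w\|$. Letting $\gamma_1\downarrow\gamma_0$ gives $\beta(T)\le\Gamma\gamma_0$, and Lemma 1 completes the proof. ∎

**Remark 2.** The threshold $N_\infty$ need not be known. Suppose that $N_1$ data points suffice at some frequency, and let $h>0$ bound (6) with $\sqrt{N_1}$ in place of $\gamma_0$. The same proof gives $N(f)\le\Gamma(h/f)^2N_1$.

### C. Sharpness

It is convenient to construct examples that violate the rank conditions and to complete them afterwards.

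**Lemma 5.** Consider (1) without Assumption 1. Suppose that $A$ has no imaginary eigenvalue, that $\|G(i\omega)\|\le1$ for all $\omega$, and that the infimum of the closed-loop gain over stabilizing static gains is at most one. For each $\eta>0$, one can add disturbances, outputs and one decoupled state with pole $-1$ so that Assumption 1 holds and
$$\gamma_0=1+\eta,\qquad h_{\mathcal M}=\sum_{\chi(\lambda)=0}(\operatorname{Re}\lambda)^+.$$

*Proof.* Replace $H$ by $[H\ \ \varepsilon I]$, and append $\varepsilon x$ and $\varepsilon u$ to the output. Fix a stabilizing gain whose original closed-loop norm is below $1+\eta$. For small $\varepsilon>0$, both its new closed-loop norm and the new open-loop gain on the axis are below $1+\eta$.

Now append $\dot x'=-x'+(1+\eta)w'$ with output $x'$. This block has gain $1+\eta$ under every controller, so $\gamma_0=1+\eta$. The integral in (6) vanishes. ∎

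For lower bounds on a completed model, we may set the added disturbances to zero and discard the added outputs. We may also assume $x,u\in L_2$, since otherwise the completed output has infinite norm.

**Theorem 2.** For all $h,T>0$,
$$\sup\frac{\gamma(T)}{\gamma_0}=\Gamma(hT),$$
where the supremum is over models of all orders that satisfy Assumption 1 and $h_{\mathcal M}\le h$. It is approached by single-input models with one unstable pole, even if sampling is periodic.

*Proof.* By Theorem 1, only the lower bound remains. We choose the phase between the open and closed loops so that the triangle inequality in that proof becomes an equality. Write
$$\Gamma=\Gamma(hT),\qquad\theta=e^{-sT},\qquad\psi=\Phi\circ\theta,\qquad b_h=\frac{s-h}{s+h}.$$
On the imaginary axis, $\psi$ takes values in $\partial\Omega$ and so avoids $[0,1]$.

*Step 1: An extremal phase.* On the axis, set $Q=\operatorname{sgn}(1-\psi)/\operatorname{sgn}\psi$. Then
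$$1-\psi+Q\psi=\Gamma\operatorname{sgn}(1-\psi).$$
For $|\zeta|=1$, the complex number
$$\nu(\zeta)=\operatorname{sgn}\Phi(\zeta)-\operatorname{sgn}(1-\Phi(\zeta))$$
is the nonzero gradient of the function defining $\Omega$, evaluated at $\Phi(\zeta)$. Both $\nu(\zeta)$ and $\zeta\Phi'(\zeta)$ are outward normals. Thus $\overline{\nu(\zeta)}\,\zeta\Phi'(\zeta)$ is positive, smooth and invariant under $\zeta\mapsto\bar\zeta$. Let $o$ be a real outer function on $\mathbb D$ whose squared modulus has these boundary values. Then $o$, $1/o$ and $1/\Phi'$ are bounded. Define
$$g=\frac1{(s+h)\,o(\theta)}\in\mathcal H^2,\qquad y=(1-\psi+Q\psi)\,g.$$
The function $g$ is real, and $\|y\|=\Gamma\|g\|$. On the axis,
$$\bar y\,(Q-1)\,\theta b_h=\Gamma\,\bar g\,\overline{\nu(\theta)}\,\theta b_h=-\frac{\Gamma\,o(\theta)}{(s+h)\,\Phi'(\theta)}.$$
The right side belongs to $\mathcal H^2$. The product of two $\mathcal H^2$ functions integrates to zero over the axis, so
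$$\langle(Q-1)\theta b_hv,\,y\rangle=0\qquad\text{for all }v\in\mathcal H^2.\tag{8}$$

*Step 2: Rational approximation.* We have $Q(i\omega)=-e^{i\vartheta(\omega)}$, where $\vartheta=\arg(1-1/\psi)$ is continuous, odd and periodic, with $\max|\vartheta|<\pi$. Let $c_j:\mathbb R\to[0,1]$ be even, continuous, compactly supported and equal to one on $[-j,j]$.

By Fejér's theorem in the variable $(1-s)/(1+s)$, the function $e^{ic_j\vartheta/2}$ can be approximated uniformly on the axis by a real rational function $r_j$. Then $Q_j(s)=-r_j(s)/r_j(-s)$ has modulus one on the axis. For sufficiently accurate approximations,
$$Q_j\to Q\ \text{ pointwise},\qquad\inf_{j,\omega}|Q_j(i\omega)-1|>0.\tag{9}$$
Separating stable and unstable poles gives $Q_j=V_j/U_j$, where $U_j$ and $V_j$ are real, rational, stable and of modulus one on the axis.

*Step 3: The models.* Consider the system with scalar $u$, $w$ and $z$ given by
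$$\dot\xi=h\xi+w-u,\qquad\hat z=\frac{U_j(\hat w-\hat u)+V_j\hat u}{1+s/j}.\tag{10}$$
Stable realizations of the two strictly proper filters put it in the form (1). Its open-loop map is $U_j/(1+s/j)$, which has gain at most one. For $\kappa>h$, the feedback $u=\kappa\xi$ is stabilizing and gives the closed-loop map
$$\frac{V_j}{1+s/j}+\frac{U_j-V_j}{1+s/j}\cdot\frac{s-h}{s+\kappa-h}.$$
For fixed $j$, its norm is at most $1+O(1/\kappa)$. Lemma 5 therefore completes (10) to a model with $\gamma_0=1+\eta$ and $h_{\mathcal M}=h$.

*Step 4: The lower bound.* Take $\hat w=g$ and any $u\in L_2$ that vanishes on $[0,T)$ and keeps $\xi$ in $L_2$. The last condition forces $\hat u(h)=g(h)$. Since $\psi(h)=1$, the function $\hat u-\psi g\in\theta\mathcal H^2$ vanishes at $h$, and so belongs to $\theta b_h\mathcal H^2$. Hence, for some $v\in\mathcal H^2$,
$$\frac{\hat z}{U_j}=p_j+(Q_j-1)\theta b_hv,\qquad p_j=\frac{(1-\psi+Q_j\psi)\,g}{1+s/j}.$$
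Put $y_j=y\,(\bar Q-1)/(\bar Q_j-1)$. By (8), the second summand is orthogonal to $y_j$. Therefore,
$$\|z\|\ge\frac{|\langle p_j,y_j\rangle|}{\|y_j\|},$$
and the right side does not depend on $u$. By (9) and dominated convergence, $p_j\to y$ and $y_j\to y$ in $L_2$. The right side thus tends to $\|y\|=\Gamma\|w\|$.

The completed models satisfy $\liminf_j\beta(T)\ge\Gamma$. Apply the first inequality of Lemma 1, whose proof uses only periodic sampling, and let $\eta\downarrow0$. ∎

Inverting $\Gamma$ gives the worst-case MCF for a given surplus of data.

**Corollary 1.** Let $r>1$ and $h>0$. Over models satisfying Assumption 1 and $h_{\mathcal M}\le h$,
$$\sup f_{\min}(rN_\infty)=\frac{h}{8\sum_{j\ge0}\operatorname{artanh}q^{2j+1}},\qquad q=\exp\Big(-\frac{\pi^2}{2\operatorname{arcosh}\sqrt r}\Big).\tag{11}$$

*Proof.* The function $N(f)$ is nonincreasing. By Theorem 2, the supremum is therefore the solution $f$ of $\Gamma(h/f)^2=r$. Now use Jacobi's product formula [13],
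$$\rho=\prod_{j\ge0}\Big(\frac{1-q^{2j+1}}{1+q^{2j+1}}\Big)^4,\qquad q=e^{-\pi^2/(2\mu(\rho))},$$
with $\rho=e^{-h/f}$. ∎

### D. Weakly Unstable Nominal Models

The models in Theorem 2 concentrate all their entropy in one pole. Without such a pole, frequency is worth much less at large $hT$.

**Theorem 3.** Let $h,T>0$ and $a\ge0$. Consider models that satisfy Assumption 1 and $h_{\mathcal M}\le h$, and for which all eigenvalues of $A$ have real part at most $a$. Each of them satisfies
$$\gamma(T)\le3\gamma_0\exp\big(aT+2\sqrt{2hT}\big).\tag{12}$$
If $hT\to\infty$ and $0<aT=o(\sqrt{hT})$, the supremum of $N(f)/N_\infty$ over these models is
$$\exp\big((4\sqrt2+o(1))\sqrt{h/f}\big).$$

*Proof.* Take $b$ from Lemma 4 and $\sigma=a+\sqrt{2h/T}$. Weighting signals by $e^{-\sigma t}$ and using property 3) shows that the causal operator $1/b$ has norm at most
$$\Lambda=e^{\sigma T+2h/(\sigma-a)}=e^{aT+2\sqrt{2hT}}$$
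on $L_2[0,T]$. Given $w$, let $v$ equal $b^{-1}w$ on $[0,T]$ and zero afterwards. Then $w'=w-bv$ vanishes on $[0,T)$, with $\|v\|\le\Lambda\|w\|$ and $\|w'\|\le(1+\Lambda)\|w\|$.

In the notation of Theorem 1, the input $\hat u=K_1X_1\hat w'$ gives $\hat z=G_1\hat w'+(bG\hat v,0)$. Hence $\beta(T)\le(1+2\Lambda)\gamma_0$, and Lemma 1 proves (12).

For the lower bound, let $J$ be an upper Jordan block of order $n$ with eigenvalue $\lambda=h/n\le a$. With $e_n$ the last unit vector, consider
$$\dot\xi=J\xi+e_n(w-u),\qquad z=u.$$
Let $S\succ0$ solve $JS+SJ^{\mathsf T}=e_ne_n^{\mathsf T}$. Put $y=e_n^{\mathsf T}S^{-1}\xi$ and $u=\kappa y$ with $\kappa>1/2$. Then
$$\tfrac d{dt}\,\xi^{\mathsf T}S^{-1}\xi=-(2\kappa-1)y^2+2yw.$$
This feedback is stabilizing because $J$ has no imaginary eigenvalue, and its gain is at most $2\kappa/(2\kappa-1)$. Lemma 5 applies and gives entropy $h$.

If $\xi,u\in L_2$, then $w-u$ is orthogonal to $t^je^{-\lambda t}$ for all $j<n$. With the Laguerre polynomials $L_j$, choose the disturbance
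$$w(t)=e^{-\lambda(t-T)}\sum_{j<n}L_j\big(2\lambda(t-T)\big).$$
Orthonormality gives $\int_T^\infty w^2=n^2/(2h)$. If $u$ vanishes on $[0,T)$, then $\|w\|^2=\int_T^\infty uw$, so
$$\frac{\|u\|^2}{\|w\|^2}\ge\frac{2h}{n^2}\int_0^Tw^2.$$
For each $l<n$ and $t\in[0,T]$, the power series of $L_j$ gives
$$w(T-t)\ge\binom n{l+1}\frac{(2ht/n)^l}{l!}.$$
Let $n\to\infty$ and $\eta\downarrow0$ in Lemma 5. For every $l$, the supremum of $N(f)/N_\infty$ is then at least
$$\frac{(2hT)^{2l+1}}{(2l+1)\,(l!)^2\,((l+1)!)^2}.$$
For $l=\lfloor\sqrt{2hT}\rfloor$, Stirling's formula shows that this matches the square of (12) in the exponent. ∎

### E. The Zero-Order Hold

The controller (3) has the same information as a sampled static gain and differs only in the shape of the input between samples. This difference is necessary for any bound in terms of entropy.

**Theorem 4.** For each $h>0$, there is a pair $(A,B)$ with four states, two inputs and real eigenvalues such that, for every $f>0$,
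$$\sup\frac{N_{\rm zoh}(f)}{N_\infty}=\infty.$$
The supremum is over $(H,E,F)$ satisfying Assumption 1 and $h_{\mathcal M}=h$. This holds even if sampling is periodic.

*Proof.* For $M>0$, consider
$$\dot\xi=h\xi+w-u_1,\qquad\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+x_1-u_2,\qquad z=Mx_2.$$
The open-loop map is zero. The feedback $u_1=2h\xi$, $u_2=x_1$ is stabilizing and has gain zero. Complete the system by Lemma 5 with $\eta=1$. Then $\gamma_0=2$, $h_{\mathcal M}=h$, and $(A,B)$ does not depend on $M$.

Take $t_k=kT$, $w=e^{-ht}$ and any ZOH controller with finite gain. Since $\xi\in L_2$, we have $\hat u_1(h)=1/(2h)$. The Laplace transform of $\dot x_1$ at $h$ is therefore $1/(2(h+1))$. The Cauchy–Schwarz inequality gives $\|\dot x_1\|\ge\frac h{h+1}\|w\|$.

On the $k$th interval, in local time $\tau$, there is a number $d_k$ such that
$$\dot x_1=-d_ke^{-\tau},\qquad x_2\in d_k\tau e^{-\tau}+\operatorname{span}\{1,e^{-\tau}\}.$$
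The functions $1$, $e^{-\tau}$ and $\tau e^{-\tau}$ are linearly independent on $[0,T]$. Thus $\|x_2\|\ge c_T\|\dot x_1\|$ for some $c_T>0$ that depends only on $T$. It follows that $\gamma_{\rm zoh}(T)\ge Mc_Th/(h+1)$, and $M$ is arbitrary. ∎

## V. Evaluation

Table I evaluates (11). For comparison, it also lists the classical case of one unstable pole $h$ with uncertainty only in the input. There, the gain ratio is $e^{hT}$, so the MCF is $2h/\log r$.

**Table I.** MCF in units of $h$ when $r$ times the threshold amount of data is available (rounded).

| Data surplus $r$ | 1.5 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Worst case, from (11) | 225 | 33.8 | 5.30 | 1.87 | 0.618 |
| One unstable pole | 4.93 | 2.89 | 1.44 | 0.869 | 0.434 |

For $r=2$, the constant is approximately $33.77$. Above $33.8h$, no increase in the measurement rate can halve the data requirement of any model.

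When data are plentiful, the two rows agree asymptotically. Indeed, $\mu(\rho)=\log(4/\rho)+o(1)$ as $\rho\to0$ gives $\Gamma(h/f)^2\sim4e^{2h/f}$. Near the threshold, they differ greatly. For $r=1+\epsilon$ and $\epsilon\downarrow0$, one pole requires a frequency of about $2h/\epsilon$, whereas (11) is asymptotic to
$$\frac h8\exp\Big(\frac{\pi^2}{2\sqrt\epsilon}\Big).$$

The hover linearization of the planar quadrotor in [1] has minimal polynomial $s^4$. For a model centered there, Lemma 3 gives $h_{\mathcal M}\le4\alpha$, where $\alpha$ is the largest growth rate in the complex uncertainty set at the critical radius. Theorem 3 with $a=0$ then gives
$$\frac{N(f)}{N_\infty}\le9\exp\big(8\sqrt{2\alpha/f}\big).$$

## VI. Discussion

Theorems 1 and 4 separate two effects of a higher control frequency. The first is that the controller learns about the state sooner, and its value is at most $\Gamma(h/f)^2$. The second is that a staircase input approximates the desired input more closely, and its value can be arbitrarily large. If a ZOH design exceeds the bound of Theorem 1, replacing it by (3) removes the excess without any additional measurement.

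The results have four restrictions:

- They concern the small-gain criterion for a full uncertainty block. This criterion guarantees stability, but it is not necessary when the uncertainty is a constant real matrix or an entrywise box. The lower bounds make no claim about those smaller classes.
- The conversion from radius to data uses Assumption 2. A GP posterior may also move, change shape or contract at a different rate.
- Sharpness is over all orders, and the extremal models in Theorem 2 contain fast stable modes. A particular plant can lie far below the bound.
- They concern robust stabilization. They do not address the quadratic-cost tradeoff also reported in [1].

## VII. Conclusion

For norm-bounded uncertainty and the small-gain criterion, we have determined how much data frequent feedback can replace. When the input may vary between samples, the exact worst-case factor over all model orders is $\cosh^2\mu(e^{-h/f})$, which depends only on the open-loop entropy per sample. With a zero-order hold, no such factor exists.

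## References

[1] R. Römer, L. Brunke, S. Zhou, and A. P. Schoellig, "Is data all that matters? The role of control frequency for learning-based sampled-data control of uncertain systems," arXiv:2403.09504, 2024.

[2] J. Berberich, S. Wildhagen, M. Hertneck, and F. Allgöwer, "Data-driven analysis and control of continuous-time systems under aperiodic sampling," *IFAC-PapersOnLine*, vol. 54, 2021.

[3] E. Fridman, U. Shaked, and V. Suplin, "Input/output delay approach to robust sampled-data $H_\infty$ control," *Systems & Control Letters*, vol. 54, 2005.

[4] T. Başar, "Optimum $H^\infty$ designs under sampled state measurements," *Systems & Control Letters*, vol. 16, 1991.

[5] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] Y. Oishi, "A framework for generalized sampled-data control systems with an analysis of their best achievable performance," Univ. of Tokyo, Tech. Rep. METR 97-11, 1997.

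[7] J. Chen, "Logarithmic integrals, interpolation bounds, and performance limitations in MIMO feedback systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[9] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[10] R. G. Douglas and W. Rudin, "Approximation by inner functions," *Pacific J. Math.*, vol. 31, 1969.

[11] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[12] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

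[13] G. D. Anderson, M. K. Vamanamurthy, and M. Vuorinen, *Conformal Invariants, Inequalities, and Quasiconformal Maps*. Wiley, 1997.

[14] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[15] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.
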